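# The Exact Restricted Isometry Threshold for $\ell_q$ Minimization at Fixed Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large the restricted condition number of order $s$ of a matrix can be if $\ell_q$ minimization is to find every $k$-sparse solution. Earlier optimality results are asymptotic in $k$. For each $0<q<1$ we give the exact threshold for all but finitely many pairs $(k,s)$ with $s>4k/3$, together with a matrix that fails at the threshold. For $s=2k$ and fixed $k\ge4$, the threshold grows exponentially in $1/q$, whereas the best bound valid for all $k$ grows linearly. We also obtain the optimal null space constant in an explicit range, and error estimates for compressible vectors and noisy data.

## 1 Introduction

Let $A$ be a real $m\times n$ matrix and let $0<q\le1$. A vector is $k$-sparse if it has at most $k$ nonzero entries. To reconstruct such a vector $x$ from $y=Ax$, one may solve
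$$\min\{\|z\|_q^q,\ z\in\mathbb R^n,\ Az=y\}.\tag{1}$$
We write $\Delta_qAx$ for any minimizer. We say that *recovery holds* if every $k$-sparse $x$ is the only minimizer for $y=Ax$. Put $\sigma_k(x)_q=\min\{\|x-z\|_q: z\text{ is $k$-sparse}\}$.

For $s\le n$, let $\alpha_s$ and $\beta_s$ be the minimum and maximum of $\|Az\|_2$ over $s$-sparse unit vectors, and set
$$\gamma_s(A)=\beta_s^2/\alpha_s^2,$$
with value $\infty$ if $\alpha_s=0$. The restricted isometry constant is $\delta_s=\max\{1-\alpha_s^2,\beta_s^2-1\}$. Up to a rescaling of $A$, the conditions $\gamma_s<\Gamma$ and $\delta_s<(\Gamma-1)/(\Gamma+1)$ are equivalent.

Our starting point is the main theorem of the preprint [6], stated with the ratio used in its proof.

**Theorem 1.1 ([Foucart and Lai'08]).** *If $\gamma_{2\ell}(A)<1+2(\ell/k)^{2/q-1}$ for an integer $\ell>k$, then recovery holds. For general $x$, the $\ell_q$ and $\ell_2$ errors are bounded by constant multiples of $\sigma_k(x)_q$ and $k^{1/2-1/q}\sigma_k(x)_q$, respectively.*

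The hypothesis has since been weakened many times. The two results closest to ours come from [1] and [15].

**Theorem 1.2 ([Cai and Zhang'14]).** *If $q=1$, $s\ge4k/3$ and $\delta_s<\sqrt{(s-k)/s}$, then recovery holds.*

**Theorem 1.3 ([Zhang and Li'19]).** *Let $\omega$ be the positive root of $\frac q2\omega^{2/q}+\omega-1+\frac q2=0$. If $\delta_{2k}<\omega/(2-q-\omega)$, then recovery holds.*

Neither bound can be raised uniformly in $k$. For Theorem 1.3 this follows from examples of Davies and Gribonval [3], who also found tight conditions for matrices of unit spectral norm. The examples for Theorem 1.2 in [1, 16] leave a gap that vanishes as $k\to\infty$. Further conditions for $q<1$ appear in [2, 7] for orders up to $2k$ and in [12, 17] for higher orders.

We ask for the best condition at a *given* sparsity, that is, for
$$\Gamma(k,s,q)=\inf\{\gamma_s(A):\text{ recovery fails for }A\},$$
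where $A$ ranges over matrices of all sizes. Throughout the paper
$$r:=s-k>k/3,$$
which includes every order in Theorem 1.1. Define
$$G(\mu)=\frac{k(\mu/k)^{2/q}+\mu}{\mu-r},\qquad \mu\ge k,\quad\mu>r.$$
Let $\Gamma_{\mathbb Z}$ and $\Gamma_{\mathbb R}$ be the minima of $G$ over the integers and over the reals in this range. For $s=2k$, the constant in Theorem 1.3 is $(\Gamma_{\mathbb R}-1)/(\Gamma_{\mathbb R}+1)$; see Section 4. The following is our main result.

**Theorem 1.4.** *Suppose that*
$$0<q<1\quad\text{and}\quad r\ge\frac{3(2-q)}{2(1-q)}.\tag{2}$$
*Then $\Gamma(k,s,q)=\Gamma_{\mathbb Z}$. More precisely, recovery holds whenever $\gamma_s(A)<\Gamma_{\mathbb Z}$, and it fails for some $A$ with $\gamma_s(A)=\Gamma_{\mathbb Z}$.*

*Without (2), one still has $\Gamma_{\mathbb R}\le\Gamma(k,s,q)\le\Gamma_{\mathbb Z}$. For $q=1$ the infimum is attained and equals $\Gamma_{\mathbb R}=(\sqrt s+\sqrt r)^2/k$.*

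Since $k<3r$, condition (2) excludes only finitely many pairs $(k,s)$ for each $q<1$. We do not determine the threshold for those pairs. Some exclusion is necessary, as shown at the end of Section 2.

The theorem follows from a quantitative statement. For $\gamma>1$ with $\gamma\ge k/r$, put
$$\mu_0=\frac{\gamma r+k}{\gamma-1},\qquad f(\mu)=\frac k\mu\left(\frac{\gamma(\mu-r)-\mu}{k}\right)^{q/2},\qquad \rho=\max_{\mu\in M}f(\mu).$$
If (2) holds, $M$ consists of $\mu_0$ and the integers above it. Otherwise $M=[\mu_0,\infty)$. Correspondingly, let $\Gamma_0=\Gamma_{\mathbb Z}$ if (2) holds and $\Gamma_0=\Gamma_{\mathbb R}$ otherwise.

**Theorem 1.5.** *Let $\gamma>1$, $\gamma\ge k/r$ and $\gamma_s(A)\le\gamma$. Then*
$$\|\eta_S\|_q^q\le\rho\,\|\eta_{\overline S}\|_q^q\qquad\text{for all }\eta\in\ker A,\ \#(S)\le k.\tag{3}$$
*If $\gamma<\Gamma_0$, then $\rho<1$, and every $x\in\mathbb R^n$ satisfies*
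$$\|x-\Delta_qAx\|_q^q\le\frac{2(1+\rho)}{1-\rho}\,\sigma_k(x)_q^q,\tag{4}$$
$$\|x-\Delta_qAx\|_2\le\sqrt2\left(\frac2{1-\rho}\right)^{1/q}\left(\frac\rho k\right)^{1/q-1/2}\sigma_k(x)_q.\tag{5}$$
*Conversely, for each integer $d\ge\mu_0$ there is a matrix with $\gamma_s=\gamma$ for which (3) fails with any constant smaller than $f(d)$.*

Thus $\rho$ is optimal whenever its defining maximum occurs at an integer. Under (2), this happens as soon as $\lceil\mu_0\rceil\le 2\gamma r/((\gamma-1)(2-q))$, because $f$ increases up to that point.

Two consequences show the size of the improvement.

**Corollary 1.1.** *If $k\ge4$ and $q\le2/(2k+1)$, then*
$$\Gamma(k,2k,q)=k\left(1+\frac1k\right)^{2/q}+k+1.$$

In contrast, the bound on $\gamma_{2k}$ supplied by Theorem 1.3 is smaller than $1+7.5/q$.

**Corollary 1.2.** *For every $q\in(0,1]$ and every integer $\ell\ge k$, the conclusions of Theorem 1.1 hold if*
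$$\gamma_{2\ell}(A)\le1+\frac4q\left(\frac{2\ell-k}{k}\right)^{2/q-1}.$$

Section 2 proves the two theorems. Section 3 treats noisy measurements under the same condition. Section 4 evaluates the threshold and proves the corollaries.

## 2 Proof of Main Results

We need three lemmas. The first is the pivotal sampling of [5, 13].

**Lemma 2.1.** *Let $p\in[0,1]^n$ have an integer sum. There is a random vector $\xi\in\{0,1\}^n$ with the same sum, with $\mathbb E\xi=p$, and with covariance matrix*
$$\sum_{i<l}\pi_{il}(e_i-e_l)(e_i-e_l)^T,\qquad\pi_{il}\ge0.$$

**Proof.** If $p\notin\{0,1\}^n$, it has two fractional entries $p_i,p_l$. Replace them by $p_i+t$ and $p_l-t$, where $t$ has mean zero and takes the two extreme values that keep both entries in $[0,1]$. At least one more entry becomes an integer.

This step preserves the sum and the expectation of each entry. It lowers the expectation of $p_ip_l$ by $\mathbb Et^2$ and preserves that of every other product of two distinct entries. Repeating it produces $\xi$ with nonpositive off-diagonal covariances. The rows of the covariance matrix sum to zero, which gives the stated form. ∎

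For $c\ne0$, let $\mu(c)=\|c\|_1^2/\|c\|_2^2$. For an integer $d\ge1$, the function $(d+w)^2/(d+w^2)$ increases from $d$ to $d+1$ on $[0,1]$. Hence each $\mu\ge1$ has a unique representation
$$\mu=\frac{(d+w)^2}{d+w^2},\qquad d=\lfloor\mu\rfloor,\quad0\le w<1.\tag{6}$$
The extremal vectors in the next lemma are those of Harremoës and Topsøe [8]. The argument by symmetric functions has an analogue for entropy in [11].

**Lemma 2.2.** *Let $0<q<1$, and let $d,w$ correspond to $\mu(c)$ by (6). Then*
$$\frac{\|c\|_2^2}{\|c\|_q^2}\le\frac{d+w^2}{(d+w^q)^{2/q}}.$$

**Proof.** By compactness, we may minimize $\|\cdot\|_q$ over the nonnegative vectors with the same length, $\ell_1$ norm and $\ell_2$ norm as $c$. Suppose a minimizer has entries $t_1>t_2\ge t_3>0$, with elementary symmetric functions $E_1,E_2,E_3$.

For small $\theta>0$, the polynomial $\prod_i(t-t_i)+\theta$ has signs $-,+,-,+$ at $0$, $t_2$, $(t_1+t_2)/2$, $t_1$. It therefore has three positive roots. They have the same $E_1,E_2$ and a smaller $E_3$. With a constant $C_q>0$,
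$$C_q\sum_i t_i^q=\int_0^\infty\sum_i\log\left(1+\frac{t_i}{u}\right)u^{q-1}\,du=\int_0^\infty\log\left(1+\frac{E_1}u+\frac{E_2}{u^2}+\frac{E_3}{u^3}\right)u^{q-1}\,du.$$
Replacing the three entries by these roots thus preserves both norms and lowers $\|\cdot\|_q$, a contradiction. So the minimizer is, up to order and scaling, $(1,\dots,1,w,0,\dots,0)$, and (6) identifies its parameters. ∎

Now fix $\gamma$ as in Theorem 1.5 and set $R=\gamma r/(\gamma-1)$. Since $\mu_0=R+k/(\gamma-1)$ and $k\le\gamma r$, we have
$$r<R<\mu_0\le2R.$$
Using (6), define
$$\psi(\mu)=\begin{cases}1-R/\mu,&\mu\le2R,\\ \mu/(4R),&\mu\ge2R,\end{cases}\qquad F(\mu)=\psi(\mu)\,\frac{d+w^2}{(d+w^q)^{2/q}}.$$
The function $\psi$ is continuously differentiable and $F$ is continuous. The following lemma is the reason that the threshold is a minimum over integers.

**Lemma 2.3.** *Under (2), the maximum of $F$ on $[\mu_0,\infty)$ is attained at $\mu_0$ or at an integer in $[\mu_0,2R]$.*

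**Proof.** Put $\epsilon=1-q$ and $\kappa=2\epsilon/(1+\epsilon)<1$. Condition (2) says $\kappa r\ge3$, so $r\ge4$ and $1/R<\kappa/3$. Write
$$L=d+w,\qquad B=d+w^2,\qquad N=d+w^q,\qquad a=B/L.$$
Primes denote derivatives in $w\in(0,1)$ with $d$ fixed. In particular $\mu'=2d(1-w)L/B^2$.

For $\mu\ge2R$ we have $F=L^2/(4RN^{2/q})$ and $(\log F)'=2/L-2w^{q-1}/N<0$. So the maximum is attained in $[\mu_0,2R]$. If a maximum point is neither $\mu_0$ nor an integer, then $F'=0$ there, and hence it lies in $(R,2R)$. It suffices to exclude non-integer local maxima in this interval, where $d\ge r\ge4$.

In this interval,
$$(\log F)'=\frac{2d}B\left[\frac{R(1-w)}{L(\mu-R)}-\frac{w^{q-1}-w}{N}\right].$$
Let $v=(1-w^\epsilon)/(1-w^{1+\epsilon})$. Direct substitution gives
$$\frac{1-w}{w^{q-1}-w}=1-v,\qquad N(1-v)=L-vB.$$
Multiplying the bracket by the positive number $N(\mu-R)/(R(w^{q-1}-w))$ shows that $F'$ has the sign of
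$$\Phi=2-va-\mu/R.$$
We prove that $\Phi'>0$, which rules out a local maximum.

With $w=e^{-2t}$,
$$(1+w)v=1-\frac{\sinh((1-\epsilon)t)}{\sinh((1+\epsilon)t)}.$$
The quotient decreases in $t>0$, because $t\coth t$ increases. Its limit at $t=0$ is $(1-\epsilon)/(1+\epsilon)$. Hence $(1+w)v$ decreases in $w$ and is at least $\kappa$, that is,
$$-v'\ge\frac v{1+w},\qquad v\ge\frac\kappa{1+w}.\tag{7}$$
Since $d\ge4$,
$$\frac{a'}a=\frac{w^2+2dw-d}{LB}\le\frac{(d+1)w^2}{d^2}\le0.32\,w^2,\qquad \frac{2dL^2}{3B^3}\le\frac23\left(\frac{17}{16}\right)^2\le0.76.$$
Using also $w^2\ge w-1/4$, we get
$$\begin{aligned}(1+w)\frac{a'}a+(1-w)(1+w)^2\frac{2dL^2}{3B^3}&\le(1+w)(0.76-0.44w^2)\\&\le(1+w)(0.87-0.44w)\le\frac{1.31^2}{1.76}<1.\end{aligned}\tag{8}$$
In particular $1-(1+w)a'/a>0$. By (7), (8) and $1/R<\kappa/3$,
$$\begin{aligned}\Phi'&\ge\frac{va}{1+w}\left(1-(1+w)\frac{a'}a\right)-\frac{\kappa\mu'}3\\&\ge\frac{\kappa a}{(1+w)^2}\left(1-(1+w)\frac{a'}a-(1-w)(1+w)^2\frac{2dL^2}{3B^3}\right)>0.\qquad∎\end{aligned}$$

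**Proof of Theorem 1.5.** Rescale $A$ so that $\alpha_s=1$ and $\beta_s^2\le\gamma$. Let $0\ne\eta\in\ker A$. Then $\eta$ has more than $s$ nonzero entries. After permuting columns and changing their signs, we may assume $\eta_1\ge\eta_2\ge\dots\ge0$. It suffices to prove (3) for $S=\{1,\dots,k\}$. Write $H=\|\eta_S\|_2^2$ and $b_i=\eta_{k+i}$.

**Step 1: An inequality on the kernel.** As in [1], we split off the large entries and average over sparse representations of the rest. We also control the variance of the representation by means of $2$-sparse vectors.

Let $j\in\{0,\dots,r-1\}$ be the smallest index with $(r-j)b_{j+1}\le\sum_{i>j}b_i$. The index $r-1$ always qualifies. Put
$$\tau=\frac1{r-j}\sum_{i>j}b_i,\qquad c_i=\min\{b_i,\tau\}.$$
Then $b_i\le\tau$ for $i>j$, and minimality gives $b_i>\tau$ for $i\le j$. Thus $\|c\|_1=r\tau$.

Write $\eta=g+h$, where $g$ retains the first $k+j$ entries. Apply Lemma 2.1 to $h/\tau$ and set $u=\tau\xi$. Then $\mathbb Eu=h$ and $\|u\|_2^2=W:=(r-j)\tau^2$. The supports of $g$ and $u$ are disjoint and have total size $s$. As $s\ge2$,
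$$V:=\mathbb E\|A(u-h)\|_2^2=\tau^2\sum_{i<l}\pi_{il}\|A(e_i-e_l)\|_2^2\le\gamma\,\mathbb E\|u-h\|_2^2=\gamma(W-\|h\|_2^2).\tag{9}$$
Since $Ah=-Ag$, all real $t,z$ satisfy
$$\mathbb E\|A(tg+zu)\|_2^2=(t-z)^2\|Ag\|_2^2+z^2V.$$

Take $z\ge(\gamma-1)/2$, and put $\tilde z=z+1-\gamma$ and $\lambda=2z+1-\gamma\ge0$. The lower isometry bound for $\gamma g+zu$ and the upper bound for $g+\tilde zu$ give
$$\gamma^2\|g\|_2^2+z^2W-z^2V\le(\gamma-z)^2\|Ag\|_2^2\le\gamma\|g\|_2^2+\gamma\tilde z^2W-\tilde z^2V.$$
Here $z^2-\tilde z^2=(\gamma-1)\lambda\ge0$. Inserting (9) and dividing by $\gamma(\gamma-1)$ yields
$$\|g\|_2^2\le z^2W/\gamma-\lambda\|h\|_2^2.$$
Now $\|g\|_2^2\ge H+j\tau^2$ and $\|h\|_2^2=\|c\|_2^2-j\tau^2$. Therefore
$$H\le\frac{z^2}{\gamma r}\|c\|_1^2-\lambda\|c\|_2^2-j\tau^2\frac{(z-\gamma)^2}\gamma.$$
Discard the last term and let $\mu=\mu(c)$. Choose $z=\gamma r/\mu$ if $\mu\le2R$, and $z=(\gamma-1)/2$ otherwise. Both choices are admissible, and they give
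$$H\le(\gamma-1)\psi(\mu)\|c\|_2^2.\tag{10}$$

**Step 2: Null space property.** We claim that $\mu\ge\mu_0$. This is clear if $\mu>2R$. Otherwise, note that
$$\|c\|_2^2/\mu=\|c\|_2^4/\|c\|_1^2\le\|c\|_\infty^2\le H/k.$$
Together with (10), this forces $k\le(\gamma-1)(\mu-R)$, which is the claim.

Hölder's inequality gives $\|c\|_1^{2-q}\le\|c\|_q^q\|c\|_2^{2-2q}$, or
$$\|c\|_2^2\le\mu(c)^{1-2/q}\|c\|_q^2.\tag{11}$$
Also, by the definition of $f$,
$$(\gamma-1)\psi(\nu)\nu^{1-2/q}=k^{1-2/q}f(\nu)^{2/q}\qquad(\mu_0\le\nu\le2R).\tag{12}$$

If (2) holds, then (10) and Lemmas 2.2 and 2.3 give $H\le(\gamma-1)F(\nu)\|c\|_q^2$ for some $\nu\in M\cap[\mu_0,2R]$. Moreover $F(\nu)\le\psi(\nu)\nu^{1-2/q}$, by (11) applied to $(1,\dots,1,w)$.

If (2) fails, apply (11) directly in (10), and use that $\psi(\nu)\nu^{1-2/q}$ is nonincreasing for $\nu\ge2R$.

In both cases, (12) and $\|c\|_q\le\|\eta_{\overline S}\|_q$ give
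$$\|\eta_S\|_2^2\le\rho^{2/q}k^{1-2/q}\|\eta_{\overline S}\|_q^2.\tag{13}$$
Since $\|\eta_S\|_q\le k^{1/q-1/2}\|\eta_S\|_2$, this proves (3).

Now let $\gamma<\Gamma_0$. Then $\gamma(k-r)<2k$: this is trivial for $r\ge k$, and it reads $\gamma<G(k)$ for $r<k$. It follows that $\mu_0>k$ and $f(\mu_0)=k/\mu_0<1$. Every other $\nu\in M$ satisfies $\gamma<G(\nu)$, which is equivalent to $f(\nu)<1$. Hence $\rho<1$.

**Step 3: $\ell_q$-estimate.** This step is the standard one used in [6]. Let $\eta=x-\Delta_qAx$. Let $T$ and $S$ index $k$ entries of largest modulus of $x$ and $\eta$, respectively. From $\|x-\eta\|_q\le\|x\|_q$ and the triangle inequality for $\|\cdot\|_q^q$,
$$\|\eta_{\overline S}\|_q^q\le\|\eta_{\overline T}\|_q^q\le\|\eta_T\|_q^q+2\sigma_k(x)_q^q\le\|\eta_S\|_q^q+2\sigma_k(x)_q^q.$$
By (3),
$$\|\eta_{\overline S}\|_q^q\le\frac{2}{1-\rho}\sigma_k(x)_q^q.\tag{14}$$
As $\|\eta\|_q^q\le(1+\rho)\|\eta_{\overline S}\|_q^q$, we obtain (4).

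**Step 4: $\ell_2$-estimate.** We have $\|\eta_{\overline S}\|_\infty^q\le\|\eta_S\|_q^q/k\le(\rho/k)\|\eta_{\overline S}\|_q^q$. Hence
$$\|\eta_{\overline S}\|_2^2\le\|\eta_{\overline S}\|_\infty^{2-q}\|\eta_{\overline S}\|_q^q\le(\rho/k)^{2/q-1}\|\eta_{\overline S}\|_q^2.$$
Adding (13), and using $\rho<1$ and (14), gives (5).

**Step 5: Extremal matrices.** We use the construction of [3]. For an integer $d\ge\mu_0$, let
$$a^2=\frac{k}{\gamma(d-r)-d}\le1.$$
Let $\eta\in\mathbb R^{k+d}$ equal $1$ on $S=\{1,\dots,k\}$ and $a$ elsewhere. Let the rows of $A$ be an orthonormal basis of $\eta^\perp$.

For $\#(T)=s$, the Gram matrix of the columns in $T$ is $I-\eta_T\eta_T^T/\|\eta\|_2^2$. Thus
$$\beta_s^2=1,\qquad\alpha_s^2=\frac{(d-r)a^2}{k+da^2}=\frac1\gamma.$$
Finally, $\|\eta_S\|_q^q/\|\eta_{\overline S}\|_q^q=k/(da^q)=f(d)$. ∎

**Proof of Theorem 1.4.** For $\mu\ge k$ and $t=\mu-r>0$,
$$G(\mu)\ge\frac{(t+r)(t+s)}{kt}\ge\frac{(\sqrt s+\sqrt r)^2}k>3>\frac kr.\tag{15}$$
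So if $\gamma_s(A)<\Gamma_0$, Theorem 1.5 applies with some $\gamma<\Gamma_0$, and (4) gives recovery. Hence $\Gamma(k,s,q)\ge\Gamma_0\ge\Gamma_{\mathbb R}$.

Next, take $\gamma=\Gamma_{\mathbb Z}=G(d)$ with $d$ an integer. Then $\gamma(d-r)-d=k(d/k)^{2/q}\ge k$, so $d\ge\mu_0$ and $f(d)=1$. For the matrix of Step 5, the vectors $\eta_S$ and $-\eta_{\overline S}$ have equal measurements and equal quasi-norms. Recovery fails.

For $q=1$, in view of (15), it remains to construct a failing matrix with $\gamma_s\le(\sqrt s+\sqrt r)^2/k$. On $\mathbb R^{k+3r}$, let $X$ and $Y$ be the sums of the entries of $x$ on $S=\{1,\dots,k\}$ and on $\overline S$. Choose $A$ such that
$$\|Ax\|_2^2=\frac k{2r}\left(\|x_S\|_2^2-\frac{X^2}k\right)+\frac32\left(\|x_{\overline S}\|_2^2-\frac{Y^2}{3r}\right)+\frac{(X-Y)^2}s.$$
This is possible because the form is positive semidefinite. Its kernel contains the vector equal to $1$ on $S$ and $k/(3r)$ elsewhere, so $\ell_1$ recovery fails.

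Put $\delta=\sqrt{r/s}\in(1/2,1)$. Let $T$ contain $j$ indices of $S$ and $l=s-j\ge r$ others. On vectors of sum zero supported in one of these two parts, the Gram matrix acts as $k/(2r)=(1-\delta^2)/(2\delta^2)$ or as $3/2$. Both numbers lie in $[1-\delta,1+\delta]$.

On the two normalized indicator vectors, the Gram matrix minus the identity acts as
$$\begin{pmatrix}-p&-\sqrt{jl}/s\\-\sqrt{jl}/s&p\end{pmatrix},\qquad p=\frac ls-\frac{l-r}{2r}.$$
If $j=0$, only the entry $p$ is present. The square of each eigenvalue is
$$p^2+\frac{jl}{s^2}=\frac rs-\left(\frac{l-r}{2r}\right)^2\left(\frac{4r}s-1\right)\le\delta^2.$$
Hence $\gamma_s(A)\le(1+\delta)/(1-\delta)=(\sqrt s+\sqrt r)^2/k$. ∎

We close with two remarks. First, (2) cannot simply be dropped. For $k=1$ and $s=2$ we have $\Gamma_{\mathbb Z}\ge6$ for every $q$, while the last matrix has $\gamma_2=3+2\sqrt2<6$. For $q$ near $1$, a small perturbation of it annihilates $(1,3^{-1/q},3^{-1/q},3^{-1/q})$ and still has $\gamma_2<6$.

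Second, if $\rho=f(d)<1$ for an integer $d\ge\mu_0$, the constant in (4) is optimal up to rounding (compare [4]). In Step 5, let $x$ agree with $\eta$ on $S$ and on $J=\lceil d(1-\rho)/2\rceil$ other indices, and vanish elsewhere. For every real $t$,
$$\|x-t\eta\|_q^q=a^q\big(|1-t|^q(d\rho+J)+|t|^q(d-J)\big)\ge a^q(d-J).$$
So $x-\eta$ is a minimizer, and its error satisfies $\|\eta\|_q^q/\sigma_k(x)_q^q=d(1+\rho)/J$.

## 3 Recovery From Imperfect Data

Suppose now that $y=Ax+e$ with $\|e\|_2\le\theta$. Let $\Delta_{q,\theta}y$ minimize $\|z\|_q$ subject to $\|Az-y\|_2\le\theta$. No stronger condition on $A$ is needed. The proof uses the link between robustness and perturbations of the kernel, for which see [10].

**Theorem 3.1.** *Let $\gamma_s(A)<\gamma<\Gamma_0$ and $\gamma\ge k/r$. Put $t=(\sqrt\gamma-\sqrt{\gamma_s(A)})/(\sqrt\gamma+1)$, and let $E(x)$ be the right side of (5). Then*
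$$\|x-\Delta_{q,\theta}y\|_2\le\max\left\{E(x),\frac{2\theta}{t\alpha_s}\right\}.$$

**Proof.** Let $\eta=x-\Delta_{q,\theta}y$, so that $\|A\eta\|_2\le2\theta$. Assume $\|\eta\|_2>2\theta/(t\alpha_s)$. The matrix
$$\tilde A=A-A\eta\eta^T/\|\eta\|_2^2$$
annihilates $\eta$ and is within $t\alpha_s$ of $A$ in operator norm. Therefore
$$\gamma_s(\tilde A)\le\left(\frac{\beta_s+t\alpha_s}{(1-t)\alpha_s}\right)^2=\gamma.$$
Steps 3 and 4 use only that $\eta$ lies in the kernel and that $\|x-\eta\|_q\le\|x\|_q$. Applied to $\tilde A$, they give $\|\eta\|_2\le E(x)$. ∎

## 4 Numerical Computation

Write $P=2/q$ and $t=\mu/k$, so that $G=(t^P+t)/(t-r/k)$. The numerator is strictly convex and the denominator is affine. Hence $G$ has a unique real minimizer on its domain and is strictly monotone on each side of it. To find $\Gamma_{\mathbb Z}$ it suffices to test the adjacent admissible integers. In particular, $\Gamma_{\mathbb Z}>\Gamma_{\mathbb R}$ unless the real minimizer is an integer.

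**Proof of Corollary 1.1.** Here $r=k\ge4$ and $q\le2/9$, so (2) holds. The derivative of $G$ has the sign of
$$t^{P-1}\big((P-1)t-P\big)-1.\tag{16}$$
This is positive for $t\ge(P+1)/(P-1)$. The assumption on $q$ means that $(P+1)/(P-1)\le1+1/k$. Thus $\Gamma_{\mathbb Z}=G(k+1)$. ∎

**Proof of Corollary 1.2.** Since $P\ge2$,
$$\Gamma_{\mathbb R}>1+\min_{t>r/k}\frac{t^P}{t-r/k}=1+\frac{P^P}{(P-1)^{P-1}}\left(\frac rk\right)^{P-1}\ge1+2P\left(\frac rk\right)^{P-1}.$$
Apply Theorem 1.5 with $r=2\ell-k$. ∎

For $s=2k$, expression (16) vanishes at $t=1/\omega$, with $\omega$ as in Theorem 1.3. This gives $\Gamma_{\mathbb R}=(2-q)/(2-q-2\omega)$, which is the bound of that theorem written in terms of $\gamma_{2k}$. Taking $t=1+1/P$ shows that $\Gamma_{\mathbb R}<1+2(e+1)/q<1+7.5/q$.

**Example.** For $k=4$ and $s=8$, the bounds on $\gamma_8(A)$ are as follows, to one decimal place.

| $q$ | Theorem 1.3 | Exact threshold |
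|---|---|---|
| 0.2 | 34.6 | 42.3 |
| 0.1 | 70.5 | 351.9 |
| 0.05 | 142.3 | 30097.7 |

For the orders $2\le s\le4k/3$ omitted above, known results give $\Gamma(k,s,q)=2k/(2k-s)$ for every $q$. Indeed, $\delta_s<s/(4k-s)$ implies $\ell_1$ recovery [1, 14], which implies $\ell_q$ recovery [9]. The matrix with orthonormal rows spanning $(1,\dots,1)^\perp\subset\mathbb R^{2k}$ fails at this value.
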